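# Distributed Synthesis of Fairness Contracts for Boolean Networks: Decidable Graphs and Decidable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed control of acyclic networks of memoryless Boolean subsystems that run for infinitely many steps. Each controller sees only its own inputs and may remember all of them. A contract consists of an invariant assumption on the external inputs, an invariant guarantee, and a fairness formula, that is, a Boolean combination of "infinitely often" conditions. We give two complete classifications. First, for conjunctions of local contracts, synthesis on a fixed graph is decidable exactly when every node has at most one parent. On these graphs a leaf-to-root algorithm is sound and complete and returns finite-state controllers. Its least restrictive assumptions are finite sets of labeled trees. Second, on arbitrary acyclic networks, every fixed form of fairness formula gives a problem that is either in NEXPTIME or undecidable, and a simple criterion tells which. We also show that GR(1) synthesis without the next operator is undecidable for three unconnected subsystems. It remains undecidable on a fixed tree when all predicates are local but guarantees may rely on the fairness assumptions of other subsystems.

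## I. Introduction

Many requirements on networked control systems concern long-run behavior. In a power distribution system, for instance, a load should be served again and again if its source keeps recovering, and a switch should settle if faults stop. One would like to synthesize controllers for such requirements one subsystem at a time, with a contract describing what each subsystem needs from the others.

Sahin and Ozay [1] did this for propositional requirements on acyclic Boolean networks. They showed that the general problem is NEXPTIME-complete. They also gave an algorithm that passes least restrictive assumptions from the leaves to the roots, and proved it complete on forests with local assumptions and guarantees. They proposed extending it to fragments of linear temporal logic (LTL).

The known results make such an extension look unlikely. Distributed LTL synthesis is undecidable [2], and it is so for every architecture with an information fork [3]. Locality helps little. For finite-state plants with local $\omega$-regular specifications, Madhusudan and Thiagarajan [4] showed that the decidable architectures are essentially pipelines with external inputs at the two ends. A single node with two children is already undecidable. More recently, Bollig et al. [6] proved undecidability for two processes that exchange their full histories over a lossy link.

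The closest positive result is due to Chatterjee et al. [5]. They obtain NEXPTIME-completeness on all architectures for a next-free fragment with safety assumptions and with safety, reachability and liveness guarantees. That fragment has no liveness assumptions, and their undecidable fragments use the next operator.

In this work we keep the memoryless subsystems of [1] and allow arbitrary fairness formulas, also called Emerson–Lei conditions [8]. These include Rabin and Streett conditions and the liveness part of GR(1) [7]. Such a formula cannot refer to the order or timing of events, so it cannot directly describe the run of a machine. We determine when synthesis is decidable in two ways.

- **By graph.** For conjunctions of local contracts, the problem is decidable exactly on forests, meaning graphs in which every node has at most one parent (Theorem 2). Branching, depth and external inputs at every node are all allowed.
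- **By formula.** On arbitrary acyclic networks, a fixed form of fairness formula falls into one of two cases (Theorem 1). Either a periodic schedule of memoryless protocols suffices whenever any protocol does, or the problem is undecidable.

Locality matters in the first result. If a subsystem may rely on one fairness assumption about its parent's environment, undecidability returns on a tree with four nodes (Theorem 6).

Several ingredients come from earlier work. The algorithm follows the plan of [1]. Its labeled trees are related to Zielonka trees [9] and to the trees that classify partitions in descriptive set theory [10]. Their behavior under projection is in the spirit of Saint Raymond's theorem on compact quotients [11]. Larrauri [14] encodes tilings in additive structure for promise constraint satisfaction, much as Lemma 3 does. The Appendix builds on the contractibility argument for wait-free tasks [15], [16] and on subdivision by bounded messages [6], [17].

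## II. Preliminaries

### A. Notation

We write $[k]=\{1,\dots,k\}$. A *stream* is an infinite word, and $\mathrm{Inf}(x)$ is the set of letters that occur infinitely often in $x$. For a set $K$ of streams, $K[\alpha]$ is the set of its members with prefix $\alpha$. The set $K$ is *closed* if it contains every stream all of whose prefixes are prefixes of members of $K$. Maps between alphabets act on streams letter by letter.

A *co-Büchi set* is a set of streams recognized by a nondeterministic finite automaton whose accepting runs are those that visit rejecting states finitely often. These sets are effectively closed under finite union, finite intersection, and images and preimages of letter maps. Their automata can be determinized [12].

### B. Boolean networks

We use the model of [1]. A subsystem $S_i$ has control inputs $u_i$, environment inputs $e_i$ and outputs $y_i=f_i(u_i,e_i)$, where $f_i$ is given by a circuit. Each environment input is either *internal*, meaning equal to an output of another subsystem, or *external*. The *system graph* has an edge from $S_i$ to $S_j$ if $S_j$ reads an output of $S_i$, and it is acyclic.

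A *forest* is a graph in which every node has at most one parent. This is the property used in the completeness proof of [1]. We allow variables to range over finite alphabets. These are coded in binary, with unused codes read as a default letter.

The network runs at times $t=0,1,\dots$, and within a step the subsystems are evaluated in topological order. A *local protocol* $\pi_i$ chooses $u_i(t)$ as a function of $e_i(0),\dots,e_i(t)$. It is *memoryless* if it uses only $e_i(t)$, and *finite-state* if a Mealy machine computes it. Local protocols and a stream of external inputs together determine a *play*.

### C. Specifications

A *predicate* is a Boolean function of the variables at one step. It is *local* to $S_i$ if it reads only $e_i,u_i,y_i$. Outputs may copy inputs and controls, so it would make no difference to let guarantees read outputs only.

A *fairness formula* is a Boolean combination of formulas $\Box\Diamond p$ ("$p$ holds infinitely often"), where $p$ is a predicate. This includes $\Diamond\Box p=\neg\Box\Diamond\neg p$.

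**Definition 1.** A *contract* is a formula
$$\Box A\to(\Box G\wedge\Phi), \tag{1}$$
where $A$ is a satisfiable predicate on the external inputs, $G$ is a predicate and $\Phi$ is a fairness formula. It is a *conjunction of local contracts* if $A=\bigwedge_iA_i$, $G=\bigwedge_iG_i$ and $\Phi=\bigwedge_i\Phi_i$, with $A_i$, $G_i$ and all predicates of $\Phi_i$ local to $S_i$.

For example, $\Phi_i$ may be any conjunction of local pairs $\Box\Diamond a\to\Box\Diamond g$.

A contract is *realizable* if there are local protocols under which every play satisfies it. From now on we consider only plays in which $A$ always holds. All our undecidability results also hold if protocols are required to be finite-state. In each reduction, the positive instances have finite-state solutions and the negative instances have no solution at all.

## III. Problem Statement

Fix $k$ and a family $\mathcal F$ of subsets of $[k]$. Given predicates $p_1,\dots,p_k$, the *color* of a step is the set of $l$ for which $p_l$ holds. The *limit* of a play is the union of the colors that occur infinitely often. Let $\Phi_{\mathcal F}$ say that the limit belongs to $\mathcal F$. Every fairness formula has this form.

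**Problem 1** (for a fixed $\mathcal F$). Given a network and predicates $A,G,p_1,\dots,p_k$, decide whether (1) with $\Phi=\Phi_{\mathcal F}$ is realizable.

**Definition 2.** An *obstruction* for $\mathcal F$ is a triple of sets $I_0,I_1,I_2\subseteq[k]$ such that
$$I_0\subseteq I_1,\qquad I_0\in\mathcal F,\qquad I_1\notin\mathcal F,\qquad I_2\notin\mathcal F,\qquad I_1\cup I_2\in\mathcal F.$$

A *schedule* is a finite list of memoryless distributed protocols, used cyclically, one per step.

**Theorem 1.**

(a) If $\mathcal F$ has no obstruction, every realizable instance of Problem 1 is realized by a schedule of length at most $2^k$. The problem is then in NEXPTIME, and it is NEXPTIME-complete if $\mathcal F\ne\emptyset$.

(b) If $\mathcal F$ has an obstruction, Problem 1 is undecidable, even on one fixed system graph.

*Proof.* Part (b) is proved in the Appendix. For (a), let $\pi$ realize the contract. After a history $w$ of external inputs, the next step of $\pi$ is a memoryless distributed protocol $\pi_w$, and $\pi_w$ satisfies $A\to G$.

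An *$I$-step* is a step whose color is contained in $I$. Let $\mathcal C(I,w)$ consist of all colors that can be produced by protocols $\pi_{w'}$, where $w'$ is reachable from $w$ by zero or more $I$-steps. We maintain a pair $(I,w)$ with the following property.

> $(*)$ Every union of members of $\mathcal C(I,w)$ that is not contained in $I$ belongs to $\mathcal F$.

This holds for $I=[k]$ and the empty history. It is preserved when $w$ is extended by $I$-steps.

Suppose some history $w'$ reachable from $w$ by $I$-steps allows no further $I$-step. Then by $(*)$ the schedule consisting of $\pi_{w'}$ alone realizes the contract.

Otherwise, let $D$ be the union of the members of $\mathcal C(I,w)$ that are contained in $I$. Extend $w$ by $I$-steps until $D$ is minimal. After any further $I$-steps, each element of $D$ can be made to occur again using $I$-steps. Hence some play has limit $D$, and $D\in\mathcal F$. Every union of members of $\mathcal C(I,w)$ is either contained in $D$ or covered by $(*)$.

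Let $N_1,\dots,N_r$ be the maximal subsets of $D$ that are not in $\mathcal F$.

- If $r=0$, then $\pi_w$ alone realizes the contract.
- If $r=1$, then $(N_1,w)$ satisfies $(*)$ and $N_1\subsetneq I$. We repeat the argument with this pair, which can happen at most $k$ times.
- If $r\ge2$, maximality gives $N_a\cup N_b\in\mathcal F$ for $a\ne b$. As there is no obstruction, no subset of any $N_a$ is in $\mathcal F$. So no play can continue from $w$ by $N_a$-steps forever, and some $w_a$ reachable from $w$ by $N_a$-steps allows no $N_a$-step. Under the schedule $\pi_{w_1},\dots,\pi_{w_r}$, every limit is a union of members of $\mathcal C(I,w)$ and is contained in no $N_a$. It therefore belongs to $\mathcal F$.

A schedule can be guessed as a list of truth tables. It is checked in exponential time by testing $G$ and computing the colors that each entry can produce. For hardness, take constant predicates whose color is in $\mathcal F$. The problem then becomes the static problem, which is NEXPTIME-complete [1, Theorem 1]. ∎

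Rabin conditions have no obstruction, because their losing sets are closed under union. Upward closed families have none either. Now consider the GR(1) form
$$\bigwedge_{l=1}^{m}\Box\Diamond a_l\to\bigwedge_{l=1}^{m'}\Box\Diamond g_l .$$
It has no obstruction if $m=0$ or $m'\le1$. Otherwise it has one: take $I_0=\emptyset$, and let $I_1$ and $I_2$ contain all predicates except $g_1$ and $g_2$, respectively. So one fairness assumption and two liveness guarantees already give an undecidable problem. This leads us to restrict the structure of the contract instead of its temporal form.

**Problem 2** (for a fixed directed acyclic graph $\mathcal G$). Given a network with system graph $\mathcal G$ and a conjunction of local contracts, decide whether the contract is realizable.

**Theorem 2.** Problem 2 is decidable if and only if $\mathcal G$ is a forest. One algorithm works for all forests, and it returns finite-state protocols whenever any protocols exist.

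Section IV proves the positive part, and Section VI-B proves the negative part.

## IV. Algorithm

Throughout this section the system graph is a forest and the contract is a conjunction of local contracts. The algorithm describes the traffic on each link by a finite labeled tree. Working upward from the leaves, it computes the trees that each subsystem and its descendants can tolerate.

### A. Patterns

**Definition 3.** A *pattern* over an alphabet $\Sigma$ is a finite rooted tree $P$ with nonempty labels $\lambda(p)\subseteq\Sigma$, such that the label of a child is contained in that of its parent. We write $\lambda(P)$ for the root label and $P_p$ for the subtree at $p$.

Informally, the labels are the possible values of $\mathrm{Inf}$. A child of $p$ is a behavior into which a stream may fall at any time while it is behaving like $p$. We use four operations.

*Image.* For $h:\Sigma\to\Sigma'$, the pattern $h(P)$ has the same tree as $P$ and labels $h(\lambda(p))$.

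*Product.* Let $\Omega$ be a nonempty finite set. Consider the pairs $(p,J)$ in which $J\subseteq\Sigma\times\Omega$ projects onto $\lambda(p)$. Put $(p',J')\le(p,J)$ if $p'\in P_p$ and $J'\subseteq J$. The nodes of $P\otimes\Omega$ are the strictly decreasing chains of pairs that start with $(\text{root},\lambda(P)\times\Omega)$. The parent of a chain is obtained by deleting its last pair. A chain ending in $(p,J)$ has label $J$.

*Lift.* A *lift* of $P$ to $\Sigma\times U$ is a pattern on the same tree whose labels project onto the corresponding labels of $P$.

*Reduction.* The pattern $\mathrm{red}(P)$ is obtained by applying two rules, from the leaves upward, until neither applies. The first contracts an edge whose ends have equal labels. The second deletes one of two isomorphic sibling subtrees. In a reduced pattern, labels strictly decrease along branches and sibling subtrees differ. So there are finitely many reduced patterns over $\Sigma$.

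### B. Least restrictive assumptions

Let $W_i$ be the set of valuations of the internal inputs of $S_i$; for a root this is a singleton. Let $\Omega_i$ be the set of external valuations that satisfy $A_i$. A *move* of $S_i$ is a triple $(w,e,u)$ with $w\in W_i$, $e\in\Omega_i$ and $u$ a control value. A move determines the internal input of each child $S_j$, through a map $h_{ij}$.

A nonempty set of moves is *good* if all its moves satisfy $G_i$, and $\Phi_i$ holds whenever exactly these moves occur infinitely often. A *response* to a pattern $P$ over $W_i$ is a lift of $P\otimes\Omega_i$ to moves in which every label is good.

**Definition 4.** The *least restrictive assumption* $\Lambda_i$ is the set of reduced patterns over $W_i$ that have a response $R$ with $\mathrm{red}(h_{ij}(R))\in\Lambda_j$ for every child $S_j$.

**Algorithm 1**

1. For each $S_i$, children before parents, compute $\Lambda_i$ by enumeration. Store a witnessing response for each member.
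2. If the one-node pattern is missing from $\Lambda_i$ for some root $S_i$, return *False*.
3. Assign the one-node pattern to every root.
4. For each $S_i$, parents before children, take the stored response $R$ to its assigned pattern. Build $\pi_i$ from $R$ by Lemma 1, and assign $\mathrm{red}(h_{ij}(R))$ to each child $S_j$.
5. Return the protocols $\pi_i$.

### C. Algorithm analysis

We relate patterns to sets of streams in two ways. Covering bounds a set from above and gives soundness. Carrying bounds it from below and gives completeness. For $L\subseteq\Sigma^\omega$ and a protocol $\pi$ with inputs in $\Sigma$ and controls in $U$, let $L^\pi\subseteq(\Sigma\times U)^\omega$ be the set of streams of $L$ paired with the controls that $\pi$ produces on them.

**Definition 5.** A pattern $P$ *covers* $L\subseteq\lambda(P)^\omega$ if there are co-Büchi sets $L_p$, for $p\in P$, such that:

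- $L_{\text{root}}=L$, and $L_{p'}\subseteq L_p$ for every child $p'$ of $p$;
- if $x\in L_p$ and $x\notin L_{p'}$ for every child $p'$ of $p$, then $\mathrm{Inf}(x)=\lambda(p)$.

In particular, $\mathrm{Inf}(x)$ is a label of $P$ for every $x\in L$.

**Lemma 1.** Suppose $P$ covers $L$. Then the following hold, and all constructions are effective.

(a) $h(P)$ covers $h(L)$, and $\mathrm{red}(P)$ covers $L$.

(b) $P\otimes\Omega$ covers $L\times\Omega^\omega$.

(c) For every lift $R$ of $P$, there is a finite-state protocol $\pi$ such that $R$ covers $L^\pi$.

*Proof.* (a) Use the sets $h(L_p)$. A stream in $h(L_p)$ that is in no $h(L_{p'})$, for $p'$ a child of $p$, has a preimage in $L_p$ that is in no $L_{p'}$. Its $\mathrm{Inf}$ is therefore $h(\lambda(p))$. When an edge is contracted, discard the set of its lower end. When a duplicate subtree is deleted, take the union of the sets at corresponding nodes.

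(b) To a chain ending in $(p,J)$ assign the co-Büchi set
$$\{(x,e): x\in L_p,\ \mathrm{Inf}(x,e)\subseteq J\}.$$
Let $(x,e)$ be in this set. Descend from $p$ to a node $p'$ such that $x$ is in $L_{p'}$ but in the set of no child of $p'$. Then $J'=\mathrm{Inf}(x,e)$ projects onto $\lambda(p')$, and $(p',J')\le(p,J)$. If the inequality is strict, $(x,e)$ is in the set of a child of the chain. Otherwise $\mathrm{Inf}(x,e)=J$, as required.

(c) Write $\rho(p)$ for the labels of $R$. The protocol runs a deterministic co-Büchi automaton for each $L_p$. Every non-leaf node has a pointer to one of its children. Whenever the automaton of that child is in a rejecting state, the pointer *advances* to the next child in cyclic order. This counts as an advance even if there is only one child.

The pointer at $p$ advances finitely often exactly when the input $x$ belongs to the set of some child of $p$. In that case it comes to rest on such a child.

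For $x\in L$, follow the pointers that come to rest, starting at the root, and let $p^*$ be the node where this path ends. Then $\mathrm{Inf}(x)=\lambda(p^*)$. At time $t$, let $p_t$ be the first node on the current pointer path that is a leaf or whose pointer advances. Then
$$p_t\in P_{p^*}\text{ for all large }t,\qquad p_t=p^*\text{ infinitely often}. \tag{2}$$

The protocol also keeps, for each input letter $a$, a first-in first-out queue of controls. At time $t$, for every $(a,u)\in\rho(p_t)$, it appends $u$ to the queue of $a$ unless $u$ is already there. It then removes and plays the head of the queue of the current letter $a$. If that queue is empty, it repeats the last control played on $a$. The initial default is any $u$ with $(a,u)\in\rho(\text{root})$.

All resulting pairs lie in $\rho(\text{root})$. By (2), eventually only members of $\rho(p^*)$ enter the queues, and each member is offered infinitely often. Every letter of $\lambda(p^*)$ is read infinitely often. So each member of $\rho(p^*)$ is played infinitely often. Every other control eventually leaves the queue of such a letter and ceases to be its default. The resulting stream therefore has $\mathrm{Inf}$ equal to $\rho(p^*)$.

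Finally, assign to $p$ the streams of $L^\pi$ for which $p^*\in P_p$. By (2), these are the streams for which $p_t$ eventually stays in $P_p$, so they form a co-Büchi set. These sets show that $R$ covers $L^\pi$. ∎

**Theorem 3 (Soundness).** On a forest with a conjunction of local contracts, the protocols returned by Algorithm 1 are finite-state and realize the contract.

*Proof.* We show from the roots downward that the pattern $P$ assigned to $S_i$ covers the set $L$ of its internal input streams. This is clear for a root.

The inputs of $S_i$ range over $L\times\Omega_i^\omega$. By Lemma 1(b) and (c), the response $R$ covers the set of move streams of $S_i$. By Lemma 1(a), the claim passes to each child.

Every move of $S_i$ lies in the root label of $R$, and the $\mathrm{Inf}$ of every move stream is a label of $R$. All labels are good, so $\Box G_i\wedge\Phi_i$ holds. ∎

**Definition 6.** A nonempty closed set $K\subseteq\Sigma^\omega$ *carries* $P$ if:

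- there is a *threshold* $N$ such that, from time $N$ on, all streams of $K$ use only letters of $\lambda(P)$;
- every nonempty $K[\alpha]$ contains a stream $x$ with $\mathrm{Inf}(x)=\lambda(P)$ and, for each child $p$ of the root, a set that carries $P_p$.

It follows that every nonempty $K[\alpha]$ carries $P$, and contains a set carrying $P_p$ for every node $p$.

**Lemma 2.** Suppose $K$ carries $P$.

(a) $h(K)$ carries $h(P)$, and $K$ carries $\mathrm{red}(P)$.

(b) $K\times\Omega^\omega$ contains a set that carries $P\otimes\Omega$.

(c) For every protocol $\pi$, the set $K^\pi$ contains a set that carries some lift of $P$.

*Proof.* (a) The set $h(K)$ is closed by compactness. Every nonempty $h(K)[\alpha']$ contains $h(K[\alpha])$ for some nonempty $K[\alpha]$. The first claim follows by induction on $P$. Both reduction rules preserve carrying, by the observation after Definition 6.

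(b) The subtree of $P\otimes\Omega$ at a chain depends only on the last pair $(p,J)$ of the chain. Let $K_1$ carry $P_p$ with threshold $N$. Let $\alpha$ be a word over $\Sigma\times\Omega$, of length at least $N$, whose first component is a prefix of a stream of $K_1$. Define $K_1\langle\alpha,J\rangle$ as the set of streams that extend $\alpha$, have first component in $K_1$, and use only letters of $J$ after $\alpha$. We show by induction on $(p,J)$ that this closed set carries the subtree at $(p,J)$.

Since $J$ projects onto $\lambda(p)$, every stream of $K_1$ that extends the first component of $\alpha$ can be completed to a member of the set. Restricting the set to a longer prefix $\alpha'$ gives $K_1\langle\alpha',J\rangle$. To find in it a stream with $\mathrm{Inf}=J$, take a first component with $\mathrm{Inf}=\lambda(p)$ and cycle through the partners of each letter in $J$.

Now let $(p',J')<(p,J)$. Choose $K_2\subseteq K_1$ that carries $P_{p'}$ and whose streams extend the first component of $\alpha'$. Extend $\alpha'$ by letters of $J$, along a stream of $K_2$, to a word $\alpha''$ that passes the threshold of $K_2$. Then $K_2\langle\alpha'',J'\rangle\subseteq K_1\langle\alpha',J\rangle$, and the induction hypothesis applies to it. Taking the root pair proves (b).

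(c) We use induction on $P$. Consider prefixes $\alpha$ of streams of $K$ that pass the threshold. Let $D(\alpha)$ be the set of letters that occur after $\alpha$ in streams of $K[\alpha]^\pi$. For each child $p$ of the root, let $\mathcal R_p(\alpha)$ be the set of lifts of $P_p$ carried by some subset of $K[\alpha]^\pi$. By induction, $\mathcal R_p(\alpha)$ is nonempty.

All these sets are finite, and they can only shrink as $\alpha$ grows. Choose $\alpha$ so that none of them shrinks any further, and put $D=D(\alpha)$.

After every extension of $\alpha$ within $K$, each letter of $D$ can occur again. Since $K$ is closed, every such extension continues to a stream of $K^\pi$ with $\mathrm{Inf}=D$. By Definition 6, $D$ projects onto $\lambda(P)$.

Pick $R_p\in\mathcal R_p(\alpha)$ for each child $p$. The root label of $R_p$ is the $\mathrm{Inf}$ of a stream of $K[\alpha]^\pi$, so it is contained in $D$. The pattern with root label $D$ and subtrees $R_p$ is a lift of $P$, and $K[\alpha]^\pi$ carries it. ∎

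**Theorem 4 (Completeness).** On a forest, if a conjunction of local contracts is realizable by any protocols, then Algorithm 1 does not return *False*.

*Proof.* Fix protocols that realize the contract. Let $L$ be the set of internal input streams of $S_i$ under them. We show from the leaves upward that if a subset of $L$ carries a reduced pattern $P$, then $P\in\Lambda_i$.

The external input of $S_i$ is constrained only by $A_i$ and does not affect the ancestors of $S_i$. So every stream of $L\times\Omega_i^\omega$ occurs in a play. By Lemma 2(b) and (c), some set of move streams of $S_i$ carries a lift $R$ of $P\otimes\Omega_i$. Each label of $R$ is the $\mathrm{Inf}$ of the moves of $S_i$ in a play, so it is good. Thus $R$ is a response.

By Lemma 2(a), a set of internal input streams of each child $S_j$ carries $\mathrm{red}(h_{ij}(R))$. By induction this pattern is in $\Lambda_j$, and hence $P\in\Lambda_i$.

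At a root, the single internal input stream carries the one-node pattern. ∎

**Remark 1.** When the subsystems and their local contracts have bounded size, lines 1–2 take time linear in the number $n$ of subsystems, although the constant is very large.

For a general bound, let $s$ be the largest number of moves of a subsystem. Both proofs remain valid if reduction is omitted, so one can guess unreduced responses from the roots downward. A product adds at most $s$ to the height of a pattern, so all heights are at most $d=ns+1$. A chain is determined by its last node of $P$, together with the depths and the sets $J$ of its pairs. So a product multiplies the number of nodes by at most $(d2^s+1)^d$. All guessed patterns therefore have size $2^{\mathrm{poly}(n,s)}$, and Problem 2 on forests is in 2NEXPTIME. We do not have a matching lower bound.

## V. Illustrative Example

The following example shows why the least restrictive assumption is a set of trees. A load reads $w\in\{a,b,c\}$, which reports that feeder $a$ is live, that feeder $b$ is live, or that maintenance is under way. It selects a feeder $u\in\{a,b\}$. Unless maintenance recurs, it must settle on a feeder that is live infinitely often:
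$$\Phi=\Box\Diamond(w=c)\ \vee\bigvee_{d\in\{a,b\}}\big(\Diamond\Box(u=d)\wedge\Box\Diamond(w=d)\big).$$

Consider two patterns with root label $\{a,b,c\}$.

- In $P$, the root has children $\{a,b\}$ and $\{b\}$, and the node $\{a,b\}$ has the single child $\{a\}$.
- In $P'$, the root has the single child $\{a,b\}$, which has children $\{a\}$ and $\{b\}$.

The pattern $P$ has a response. It allows all moves at the root, selects $a$ in the first branch, and selects $b$ in the second. The pattern $P'$ has none, because a good label above $\{a,b\}$ uses only one feeder, which then fails at one of the two children. The two patterns have the same labels, so it is not enough to know which values $\mathrm{Inf}$ can take.

Nor is there a largest tolerable set of streams. Each single stream is handled by a constant control. The set of all streams carries $P'$, so by Lemma 2 no protocol handles it.

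## VI. Limits of Decidability

The reductions of this section force controllers to count events, although the contracts cannot mention counting.

### A. Three unconnected subsystems

A *domino system* is a finite set $T$ of tiles with horizontal and vertical compatibility relations $H,V\subseteq T^2$. Gurevich and Koryakov [13] proved that no algorithm separates the systems that tile some torus $\mathbb Z_p\times\mathbb Z_p$ from those that fail to tile some finite square.

We may replace the torus by $\mathbb Z_p\times\mathbb Z_{p+1}$ with $p\ge2$. To see this, add to each tile a bit, required to be constant along rows. A row with bit 1 must copy the preceding row, which must have bit 0. A row with bit 0 must be $V$-compatible with the preceding row. Repeating one row of a torus tiling gives the new torus. Conversely, deleting the rows with bit 1 from large squares gives tilings of large squares by the original system.

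Call a system *cyclic* if it tiles some $\mathbb Z_p\times\mathbb Z_{p+1}$ with $p\ge2$. It suffices to construct instances that are realizable for cyclic systems, and whose realizability implies that every square can be tiled.

Let $B_1=\{\mathsf o,\mathsf h,\mathsf v,*\}$ and $B_2=B_3=T$. We call $\mathsf o,\mathsf h,\mathsf v$ the *marks*. Let $C\subseteq B_1\times B_2\times B_3$ be
$$C=\{(\mathsf o,\tau,\tau):\tau\in T\}\cup(\{\mathsf h\}\times H)\cup(\{\mathsf v\}\times V)\cup(\{*\}\times T^2).$$

**Lemma 3.**

(a) If the system is cyclic, there are $m$ and maps $c_i:\mathbb Z_m\to B_i$ such that $c_1$ takes every mark, and $(c_1(a),c_2(b),c_3(a+b))\in C$ for all $a,b$.

(b) Let $c_i$, for $i=1,2,3$, map finite sets of times to $B_i$. Suppose that $(c_1(Z),c_2(X),c_3(Z\cup X))\in C$ for all disjoint $Z,X$. Suppose also that for every mark $\mu$ and every $N$, some finite $Z\subseteq[N,\infty)$ has $c_1(Z)=\mu$. Then the system tiles every square.

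*Proof.* (a) Identify $\mathbb Z_p\times\mathbb Z_{p+1}$ with $\mathbb Z_m$, where $m=p(p+1)$. Let $c_2=c_3$ be the tiling. Let $c_1$ send $(0,0),(1,0),(0,1)$ to $\mathsf o,\mathsf h,\mathsf v$, and everything else to $*$.

(b) Given $n$, choose pairwise disjoint sets $O_l,O'_l,H_l,V_l$, for $l\in[n]$, with $c_1$-values $\mathsf o,\mathsf o,\mathsf h,\mathsf v$ respectively. For $0\le i,j\le n$ put
$$Y_{ij}=\bigcup_{l\le i}H_l\cup\bigcup_{l>i}O_l\cup\bigcup_{l\le j}V_l\cup\bigcup_{l>j}O'_l .$$
For $i<n$, let $X=Y_{ij}\setminus O_{i+1}$. Adding $O_{i+1}$ to $X$ shows that $c_2(X)=c_3(Y_{ij})$. Adding $H_{i+1}$ instead shows that $(c_2(X),c_3(Y_{i+1,j}))\in H$. The vertical direction is the same. So $(i,j)\mapsto c_3(Y_{ij})$ is a tiling. ∎

**Theorem 5.** For three unconnected subsystems with one input bit each, realizability is undecidable for contracts (1) with
$$\Phi=\Box\Diamond a\to(\Box\Diamond g_1\wedge\Box\Diamond g_2\wedge\Box\Diamond g_3),$$
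where $a$ is one of the input bits. Here $A$ and $G$ need not be local.

*Proof.* Subsystem $i$ reads a bit $x_i$ and chooses $d_i\in B_i$. We say that it receives a *tick* when $x_i=1$. The assumption is $x_1x_2x_3\in\{000,101,011\}$, the invariant guarantee is $(d_1,d_2,d_3)\in C$, and
$$\Phi=\Box\Diamond x_1\to\bigwedge_{\mu\in\{\mathsf o,\mathsf h,\mathsf v\}}\Box\Diamond(x_1\wedge d_1=\mu).$$

If the system is cyclic, subsystem $i$ counts its ticks modulo $m$ and applies the map $c_i$ of Lemma 3(a). This realizes the contract.

Conversely, take protocols that realize it. Let $Z$ be a finite set of times and let $t$ exceed all of them. For $i=1,3$, let $d_i^t(Z)$ be the choice of subsystem $i$ at time $t$ when its ticks so far are $Z\cup\{t\}$. Let $d_2^t(Z)$ be the choice of subsystem 2 at time $t$ when its ticks so far are $Z$. For disjoint $Z,X$ and large $t$,
$$(d_1^t(Z),d_2^t(X),d_3^t(Z\cup X))\in C.$$

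There are countably many pairs $(i,Z)$. By a diagonal argument, there is an infinite set $\Theta$ of times along which every $d_i^t(Z)$ is eventually constant. Call its eventual value $c_i(Z)$. These maps satisfy the first hypothesis of Lemma 3(b).

Suppose the second hypothesis fails for some $\mu$ and $N$. We can then choose $N\le t_1<t_2<\cdots$ in $\Theta$ such that $d_1^{t_l}(\{t_1,\dots,t_{l-1}\})\ne\mu$ for every $l$. The play with input $101$ at these times and $000$ at all others violates $\Phi$. So both hypotheses hold, and every square can be tiled. ∎

Below, a letter $\kappa\in\{0,1,2\}$ stands for $000$, $101$ or $011$ respectively, and $x_i(\kappa)$ is its $i$th bit.

### B. A node with two parents

*Proof of Theorem 2.* Theorems 3 and 4 handle forests. Suppose that $S_3$ has two parents $S_1$ and $S_2$. All other subsystems will be trivial, and all other links will carry constants.

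Subsystem $S_1$ reads an external input $\kappa\in\{0,1,2,\mathsf{reset}\}$ and chooses $(d_1,d_2,d_3)\in C$. Put $x_i(\mathsf{reset})=\mathsf{reset}$. Subsystem $S_2$ reads an independent external input $(r,\xi)\in[3]\times\{0,1,\mathsf{reset}\}$ and chooses $d\in B_1\cup T$. Both pass their inputs and choices to $S_3$.

The only nontrivial local contract is $\Phi_3$. It is the conjunction of
$$\big[\Diamond\Box(r=i\wedge\xi=x_i(\kappa))\wedge\Box\Diamond(\kappa=\mathsf{reset})\big]\to\Diamond\Box(d=d_i) \tag{3}$$
for $i=1,2,3$, and
$$\big[\Diamond\Box(r=1\wedge\xi\ne\mathsf{reset})\wedge\Box\Diamond(\xi=1)\big]\to\bigwedge_\mu\Box\Diamond(\xi=1\wedge d=\mu). \tag{4}$$

Suppose the system is cyclic. Then $S_1$ keeps the three counters of Theorem 5 and applies $c_1,c_2,c_3$ to them. Subsystem $S_2$ counts the ones in $\xi$ and applies $c_r$. Each clears its counters when it reads $\mathsf{reset}$. Under the premise of (3), the relevant counters agree after a late enough reset. Under the premise of (4), the counter of $S_2$ keeps cycling. So the contract is realized.

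Conversely, let protocols realize it. To a stream of values of $\kappa$ associate three plays. In the $i$th play, $S_2$ reads $(i,x_i(\kappa))$ from time 0 on. Subsystem $S_1$ behaves identically in all three.

There is a finite word $\alpha$ such that, after $\alpha$ and under every continuation, $d=d_i$ always holds in the $i$th play, for each $i$. Otherwise we could alternate violations with resets forever, and (3) would fail for some $i$.

Let subsystem $i$ of Theorem 5 simulate the protocol of $S_2$, first on the history that $\alpha$ gives it in the $i$th play, and then on its own inputs $(i,x_i)$. The three choices equal those of $S_1$, so they lie in $C$. The fairness formula of Theorem 5 follows from (4). Hence every square can be tiled. ∎

### C. A shared fairness assumption

In Problem 2, a subsystem cannot rely on a fairness assumption about the external inputs of its ancestors. Such an assumption would take its input streams out of the co-Büchi sets, on which Lemma 1 depends. The next theorem shows that no other method can remove this restriction.

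**Theorem 6.**

(a) On the tree consisting of a root and three leaves, realizability of $\Box\Diamond a\to\bigwedge_i\Phi_i$ is undecidable. Here $a$ reads only the external input of the root, and each $\Phi_i$ is local to $S_i$.

(b) On a fixed tree with eight nodes, realizability of $\bigwedge_l\Box\Diamond a_l\to\bigwedge_l\Box\Diamond g_l$ is undecidable. Here each $a_l$ reads the external input of one subsystem, and each $g_l$ reads the outputs of one subsystem.

*Proof.* (a) Let $B=B_1\times B_2\times B_3$. The root reads $\kappa\in\{0,1,2,\mathsf o,\mathsf h,\mathsf v\}$ and $\sigma\in B\cup\{\mathsf{free}\}$. It chooses a bit $b$ and a triple $\ell\in C$. Leaf $i$ receives a tick bit $x_i$ and a token $z_i\in B_i$, and chooses $d_i\in B_i$. The outputs of the root are as follows.

- If $\kappa\in\{0,1,2\}$, then $x_i=x_i(\kappa)$. If $\kappa$ is a mark, then $(x_1,x_2,x_3)=(b,0,b)$.
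- If $\sigma=\mathsf{free}$, then $z=\ell$. Otherwise $z=\sigma$.

Thus the environment can force any finite word of tokens. The assumption is $\Box\Diamond(\sigma=\mathsf{free})$. The root must satisfy
$$\Diamond\Box(\kappa=0)\to\bigvee_{\ell'\in C}\Diamond\Box(\ell=\ell'), \tag{5}$$
$$\Diamond\Box(\kappa=\mu)\to\Diamond\Box(b=0\wedge\ell_1=\mu)\quad\text{for each mark }\mu. \tag{6}$$
Leaf $i$ must satisfy
$$\Box\Diamond x_i\ \vee\bigvee_{d\in B_i}\big(\Diamond\Box(d_i=d)\wedge\Box\Diamond(z_i=d)\big). \tag{7}$$

Suppose the system is cyclic. Each leaf applies $c_i$ to its tick count. The root tracks the three counts and sets $\ell=(d_1,d_2,d_3)$. It sets $b=1$ exactly when $\kappa$ is a mark that differs from the $c_1$-value of the first count before the step. Then (5) and (6) hold. If leaf $i$ gets finitely many ticks, $d_i$ settles and the free steps deliver that value as a token, so (7) holds.

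Conversely, take protocols that realize the contract. Say that $\alpha\in B^*$ *locks* $(i,Z)$ *to* $d$ if $Z\subseteq[0,|\alpha|)$ and the following holds: when leaf $i$ has tick set $Z$ and the token stream extends $\alpha$, the leaf chooses $d$ at all times from $|\alpha|$ on. Extensions of $\alpha$ then lock $(i,Z)$ to the same value.

*Claim 1: for every $(i,Z)$, every $\alpha$ has an extension that locks $(i,Z)$.* Suppose not. The environment forces the tokens $\alpha$, and uses $\kappa\in\{0,1,2\}$ to give leaf $i$ the tick set $Z$. It then alternates between forcing tokens that make $d_i$ change and playing one free step. The assumption holds and (7) fails.

*Claim 2: for every mark $\mu$, every $\alpha$ has an extension that locks $(1,Z)$ to $\mu$, for some finite $Z\subseteq[|\alpha|,\infty)$.* The environment forces $\alpha$ with $\kappa=0$, and then keeps $\kappa=\mu$. There is a finite continuation after which $b=0$ and $\ell_1=\mu$ hold forever, whatever values $\sigma$ takes. Otherwise, alternating violations with free steps would contradict (6). Let $Z$ be the ticks of leaf 1 up to that point. By Claim 1, the environment can force further tokens that lock $(1,Z)$ to some $d$. If all later steps are free, leaf 1 sees only the token $\mu$. So $d=\mu$ by (7).

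Use the two claims to meet countably many requirements in turn. This gives one token stream $\zeta$ such that every $(i,Z)$ is locked by a prefix of $\zeta$, to a value that we call $c_i(Z)$, and such that $c_1$ satisfies the second hypothesis of Lemma 3(b).

Let $Z$ and $X$ be disjoint. The environment plays $\kappa=1$ on $Z$, $\kappa=2$ on $X$, and $\kappa=0$ at all other times. It forces a prefix of $\zeta$ that locks $(1,Z)$, $(2,X)$ and $(3,Z\cup X)$, and leaves all later steps free. By (5), $\ell$ settles on a member of $C$. By (7), this member is $(c_1(Z),c_2(X),c_3(Z\cup X))$. Lemma 3(b) now applies.

(b) Write each of the four local formulas in conjunctive normal form. Each clause has the form
$$\Box\Diamond p\vee\bigvee_{l\in I}\Diamond\Box q_l,$$
where $q_1,\dots,q_r$ are local predicates and $I\subseteq[r]$.

Give each subsystem a new child with no control. The child reads all variables of its parent and an external input $\nu\in\{0,\dots,r\}$, and copies them to its outputs. Add the assumptions $\Box\Diamond(\nu=l)$ for $l\in[r]$. Replace the clause by the child's guarantee
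$$\Box\Diamond\big(p\vee(\nu\in I\wedge q_\nu)\big).$$

If the clause holds, the new guarantee holds for every $\nu$ that satisfies the assumptions. If the clause fails, then $p$ holds finitely often and each $q_l$ with $l\in I$ fails infinitely often. The environment can then satisfy all the new assumptions while choosing $\nu=l\in I$ only when $q_l$ fails, and the new guarantee fails. No controller sees $\nu$, so realizability is unchanged. ∎

## VII. Conclusion

We classified distributed synthesis with invariants and fairness on memoryless Boolean networks. For conjunctions of local contracts, the forest condition of [1] is exactly the boundary of decidability, and leaf-to-root synthesis remains complete once assumptions are expressed as patterns. On arbitrary acyclic networks, a fixed form of fairness formula is decidable exactly when it has no obstruction, and schedules then suffice.

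The exact complexity on forests remains open, as does a classification of all graphs when fairness assumptions are shared. We have not implemented Algorithm 1, and a practical version would need a symbolic representation of the sets $\Lambda_i$.

## Appendix: Proof of Theorem 1(b)

### An undecidable labeling problem

Let $K$ be a finite simplicial complex, and let $\gamma_0,\gamma_1$ be simple edge paths from a vertex $a$ to a vertex $b$. It is undecidable whether they are homotopic with endpoints fixed. This follows from the undecidability of the word problem for finitely presented groups [18]. Given a word, add a generator equal to it, triangulate the presentation complex, and cut the circle of the new generator into two arcs.

Divide $[0,3]^2$ into nine unit *cells* $c$, and assign a subcomplex $K_c$ to each:

- the three left cells get the vertex $a$, and the three right cells get the vertex $b$;
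- the bottom middle cell gets $\gamma_0$, and the top middle cell gets $\gamma_1$;
- the central cell gets $K$.

The *level-$r$ grid* divides every cell into $3^r\times3^r$ small squares. We rescale it so that grid points have integer coordinates. A *solution* labels the grid points by vertices of $K$ so that, for every small square in a cell $c$, the labels of its corners span a simplex of $K_c$.

**Lemma 4.** Some level has a solution if and only if $\gamma_0$ and $\gamma_1$ are homotopic.

*Proof.* Given a solution, cut each small square along a diagonal and extend the labeling linearly. This gives a continuous map that sends each cell $c$ into $K_c$. On the central cell it is a homotopy, with endpoints fixed, between a path inside $\gamma_0$ and a path inside $\gamma_1$. Both arcs are contractible, so they are homotopic.

Conversely, place a homotopy on the central cell and compose it with the nearest-point retraction onto that cell. The resulting map sends each cell $c$ into $K_c$. For large $r$, the small squares around any grid point are mapped into the open star of one vertex of $K$. Use that vertex as the label. The labels of a small square are then vertices of the smallest simplex that contains the image of its center, and this simplex is in $K_c$. ∎

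### Subdivision rounds

There are four *roles* $j\in\{0,1\}^2$. In any small square, role $j$ *holds* the corner congruent to $j$ modulo 2. A *round* is specified by a pair $\eta=(\eta_1,\eta_2)$ of nonempty subsets of $\{0,1\}$.

Suppose role $j$ holds $(x,y)$, and the opposite corner is $(x',y')$. Put $\delta_1=x'-x$ if $j_1\in\eta_1$, and $\delta_1=0$ otherwise. Define $\delta_2$ in the same way from $y'-y$, $j_2$ and $\eta_2$. In the round, role $j$ moves to the point
$$(3x+2\delta_1,\ 3y+2\delta_2)$$
of the next level.

In one coordinate, the three choices send $\{i,i+1\}$ to $\{3i,3i+1\}$, $\{3i+1,3i+2\}$ and $\{3i+2,3i+3\}$, and they preserve parities. So the nine values of $\eta$ give exactly the nine subsquares. Moreover, the new corner of a role determines its old corner and $(\delta_1,\delta_2)$.

### The network

Let $I_0,I_1,I_2$ be an obstruction. The network has 21 subsystems, listed here in topological order. Its graph does not depend on the instance.

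1. A *source*, with no control, receives the external input. This consists of $\theta\in\{\mathsf{test},\mathsf{run}\}$, a cell $c$, a round $\eta$, and an *echo* $\varepsilon_j\in\mathbb Z_3^2$ for each role.
2. A *clock* reads only $\theta$. It chooses a phase in $\{\mathsf{relay},\mathsf{send},\mathsf{decide}\}$ and a bit $\mathit{pay}$.
3. For each role, a *transmitter* reads only $\varepsilon_j$ and chooses a message in $\mathbb Z_3^2$.
4. A *channel*, with no control, shows each receiver $j$ the level-0 corner of $c$ that role $j$ holds. In a send phase it also shows the messages of the roles holding $(x+\delta_1,y)$ and $(x,y+\delta_2)$. Which roles these are depends only on $j$ and $\eta$. In other phases it shows zero messages.
5. For each role, a *receiver* reads only what the channel shows it. It chooses a *report* in $\mathbb Z_3^2$ and a vertex $d_j$ of $K$.
6. A *comparator*, with no control, computes one bit for each cell $c'$. The bit is 1 exactly when $\theta=\mathsf{run}$ and either $c\ne c'$, or the phase is relay and some echo differs from the corresponding report.
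7. For each cell $c'$, a *flag* reads only that bit and chooses whether to raise an alarm.

The assumption $A$ is *True*. The guarantee $G$ says that in a decide phase, either the flag of the current cell $c$ raises an alarm or the vertices $d_j$ span a simplex of $K_c$. The predicates $p_l$ are chosen so that steps have the following colors.

| Step | Color |
|---|---|
| test, with no payment and no alarm | $I_0$ |
| test, with a payment or an alarm | $I_1$ |
| run, phase not decide | $I_2$ |
| run, phase decide | $I_1\cup I_2$ |

### A solution gives finite-state protocols

Suppose level $r$ has a solution. All controllers divide time into blocks of length $2r+1$ and act as follows.

- The clock plays relay and then send, $r$ times. In the last step it plays decide if every step of the block, including this one, is a run step, and relay otherwise. It pays exactly in test steps that follow a run step.
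- A flag raises an alarm if it has read a 1 in the current block.
- A transmitter sends the echo that it read in the previous step.
- A receiver starts from the corner it is shown at the beginning of the block, and reports its current corner modulo 3. In a send step, it computes $\delta_1,\delta_2$ from the two messages and moves. In the last step it outputs the label of its corner, or any vertex if it is off the grid.

Consider a decide step in which the flag of the current cell is silent. Then the cell was constant throughout the block, and all echoes in relay steps were correct. So the receivers hold the corners of one small square in that cell, and $G$ holds.

If there are finitely many run steps, payments and alarms eventually stop, and the limit is $I_0$. If there are finitely many test steps, decide recurs, and the limit is $I_1\cup I_2$. If both kinds of step recur, then so do payments, and the limit is again $I_1\cup I_2$. In all cases the limit is in $\mathcal F$.

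### Any protocols give a solution

Suppose the contract is realized. Consider a constant external input with $\theta=\mathsf{test}$. Every flag reads only zeros. Since $I_0\subseteq I_1\notin\mathcal F$, alarms stop from some time $N$ on. Hence a flag that has read only zeros never raises an alarm at a time $t\ge N$.

Keep these first $N$ inputs, and set $\theta=\mathsf{run}$ afterwards. The clock sees only $\theta$, so its phases form a fixed sequence. Since $I_2\notin\mathcal F$, there is a first decide step $t^*\ge N$. Let $r$ be the number of send steps in $[N,t^*)$.

For each small square of level $r$, define a play as follows. From time $N$ on, the environment keeps $c$ equal to the cell of that square. In the send steps it chooses the rounds that lead to the square. In relay steps it makes the echoes equal to the reports, and in other steps it sets them to zero. This is possible because, in a relay step, the inputs of the receivers do not depend on the current echoes.

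We claim that, across these plays, the input histories of receiver $j$ and transmitter $j$ at each time depend only on the corner that role $j$ then holds. The proof is by induction on time.

- The level-0 corner shown to the receiver is determined by its current corner.
- In a relay step, the transmitter reads the receiver's report, which is determined by the receiver's history.
- In a send step, each message is determined by the old corner of the role that sends it. The receiver gets the messages belonging to $(x+\delta_1,y)$ and $(x,y+\delta_2)$, and both points are determined by its new corner.

All other inputs are zero, which proves the claim.

A grid point determines its role by parity. So the choices $d_j$ at time $t^*$ define a labeling of the level-$r$ grid. In each of the plays, the flag of the chosen cell reads only zeros and is therefore silent at $t^*$. By $G$, the labeling is a solution.

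By Lemma 4, the contract is realizable exactly when $\gamma_0$ and $\gamma_1$ are homotopic. This proves Theorem 1(b). ∎

## References

[1] Y. E. Sahin and N. Ozay. SAT-based distributed reactive control protocol synthesis for Boolean networks. In *IEEE Multi-Conference on Systems and Control*, 2016. Extended version: arXiv:1607.03479.

[2] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *FOCS*, 1990.

[3] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. In *LICS*, 2005.

[4] P. Madhusudan and P. S. Thiagarajan. Distributed controller synthesis for local specifications. In *ICALP*, 2001.

[5] K. Chatterjee, T. A. Henzinger, J. Otop, and A. Pavlogiannis. Distributed synthesis for LTL fragments. In *FMCAD*, 2013.

[6] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, and N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.

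[7] R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, and Y. Sa'ar. Synthesis of Reactive(1) designs. *Journal of Computer and System Sciences*, 78, 2012.

[8] E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming*, 8, 1987.

[9] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200, 1998.

[10] V. L. Selivanov. Hierarchies of $\Delta^0_2$-measurable $k$-partitions. *Mathematical Logic Quarterly*, 53, 2007.

[11] J. Saint Raymond. Fonctions boréliennes sur un quotient. *Bulletin des Sciences Mathématiques*, 100, 1976.

[12] S. Miyano and T. Hayashi. Alternating finite automata on $\omega$-words. *Theoretical Computer Science*, 32, 1984.

[13] Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13, 1972.

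[14] A. Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

[15] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28, 1999.

[16] M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. In *STOC*, 1997.

[17] C. Delporte, H. Fauconnier, P. Fraigniaud, S. Rajsbaum, and C. Travers. The computational power of distributed shared-memory models with bounded-size registers. arXiv:2309.13977, 2023.

[18] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition, Chapter 12. Springer, 1995.
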